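\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\scan}{\mathbf{scan}}
\newcommand{\zip}{\mathbf{zip}}
\newcommand{\sort}{\mathbf{sort}}
\newcommand{\map}{\mathbf{map}}
\newcommand{\flatmap}{\mathbf{flatmap}}
\newcommand{\win}{\mathbf{window}}
\newcommand{\as}{\ \mathbf{as}\ }
\newcommand{\ID}{\mathit{ID}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator*{\F}{F}

\title{Aggregating over Dominated Points\\ by Running Totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sroka and Tyszkiewicz proved that, for a constant dimension $m$ and an
associative and commutative operation with unit, aggregation over dominated
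points in $\RR^m$ takes $O(1)$ sorts, scans, zips and flat maps on lists of
$O(n\log^{m-1}n)$ tuples, where $n$ is the number of data and query points.

We give a simpler proof of this theorem. Apart from two flat maps, our
algorithm consists of $m+1$ calls of one macro, which computes running totals
within groups. Its correctness follows from partitioning a box into smaller
boxes. The partition uses the dyadic intervals which do not contain zero, so
each point can make its copies knowing only its own ranks. No padded
encodings, shifts or broadcasts are needed.
\end{abstract}

\section{Introduction}

This paper is about reducing aggregation over dominated points to prefix
aggregation. Both problems have the same kind of input: a set $D$ of data
points and a set $Q$ of queries, with $n=|D|+|Q|$. Each $d\in D$ carries a
weight $w(d)\in A$. Weights are combined by an associative and commutative
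operation $\F:A\times A\to A$ with unit $e$, and $\F_{d\in S}w(d)$ denotes the
combined weight of a set $S$, equal to $e$ if $S$ is empty. We assume neither
inverses nor an order on $A$. Logarithms are binary.

\subsection{Prefix aggregation}

If the points lie on a line, a query $q$ asks for the combined weight of the
data to its left. After sorting, the answers are running totals of a list.
The operation which computes them, called scan, is a basic building block of
parallel algorithms, as shown by Blelloch~\cite{blelloch}.

\subsection{Aggregation over dominated points}

In $\RR^m$, we say that $q$ \emph{dominates} $d$, written $d<q$, if $d_i<q_i$
for all $i=1,\ldots,m$. The task is to find $\F_{d<q}w(d)$ for every $q\in Q$.
The classical sequential solutions are multidimensional divide-and-conquer and
range trees~\cite{bentley}. There are also parallel algorithms designed for
MapReduce~\cite{sroka2017} and for the MPC model~\cite{hu,tao}. Sroka and
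Tyszkiewicz~\cite{ST} showed that four architecture-independent list
operations suffice.

\subsection{Our contribution}

We prove their main result~\cite[Theorem 1]{ST} in the following explicit
form.

\begin{theorem}\label{thm}
Let $m\geq1$ be constant and let $\F$ be associative and commutative, with a
unit. Given a list of $n$ data and query points in $\RR^m$, the values
$\F_{d<q}w(d)$ for all queries $q$ can be computed by a fixed sequence of
$5m+7$ sorts, scans, zips and flat maps, of which $m+1$ are sorts and $m+1$
are scans. Every list has at most
$n(2+2\log n)^{m-1}=O(n\log^{m-1}n)$ tuples, each with $O(m)$ fields.
\end{theorem}

We keep the overall plan of~\cite{ST}, which goes back to~\cite{sroka2017}:
rank the points, copy them to the nodes of a range tree, and aggregate first
by node and then by query. We also take from~\cite{ST} the idea of handling
the last coordinate by sorting, with queries first among ties.

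The simplification comes from the way the copies are made. In~\cite{ST} they
are indexed by prefixes of bitstrings of a common length, which has to be
computed and broadcast. We index them by products of dyadic intervals of
\emph{positive} integers. A rank $y$ lies in at most $1+\log y$ such
intervals, however large the input is, so no global information is needed. A
query can also recognise locally the copy which holds its final answer, and
this removes the closing phase of~\cite{ST}. Finally, plain positions in a
sorted list serve as ranks. Ranking and both aggregations are then instances
of one macro, and the bound with $m-1$ logarithms is obtained directly.

The proof uses no outside results. Section~\ref{sec:rel} gives the origins of
its ingredients and a closer comparison with~\cite{ST}.

\section{Primitives}

\subsection{Data model}

We work in the model of~\cite{ST}, where each instruction makes a new list of
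tuples out of existing ones. The input list $L_0$ has one tuple for each data
point and one for each query.\footnote{If $D$ and $Q$ arrive separately, one
zip and one flat map join them, as in line 0 of~\cite{ST}. Zip needs equal
lengths, so the shorter list is supplied padded with dummies, which the flat
map drops.} A tuple holds the coordinates, a unique numerical $\ID$, a flag
telling data from queries, and the weight, which is $e$ for a query. Different
tuples may agree in some or all coordinates.

\subsection{Primitives and one macro}

\begin{definition}[Primitives]
Let $x=[x_1,\ldots,x_N]$ and $y=[y_1,\ldots,y_N]$. The list $\sort(x,\prec)$
is $x$ rearranged according to a linear order $\prec$. For a list-valued
function $f$, the list $\flatmap(x,f)$ is the concatenation of
$f(x_1),\ldots,f(x_N)$. Moreover,
\begin{align*}
\zip(x,y)&=[(x_1,y_1),\ldots,(x_N,y_N)],\\
\scan(x,\oplus)&=[x_1,\ x_1\oplus x_2,\ \ldots,\ x_1\oplus\cdots\oplus x_N],
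\end{align*}
where $\oplus$ is associative and has a unit. A flat map which produces one
element from each element is written $\map$.\qed
\end{definition}

Our only macro is the running total within groups, known from SQL as a window
function.

\begin{definition}[Window]
Let each tuple $t$ of a list $x$ have a key $g(t)$ from a linearly ordered set
and a value $v(t)$. Let $\prec$ order linearly the tuples of each key, and let
$G$ be an associative and commutative operation on values, with a unit. Then
\[\win(x,g,\prec,v,G)\as c\]
lists the tuples $t$ of $x$, each extended by a field $c$ holding the
$G$-aggregate of $v(t')$ over all $t'$ in $x$ with $g(t')=g(t)$ and
$t'\preceq t$.\qed
\end{definition}

This is a sort followed by a segmented scan~\cite{blelloch}, which~\cite{ST}
admits as a primitive. For completeness we express it by an ordinary scan. Let
$(k,a)\oplus(k',a')$ be $(k,G(a,a'))$ if $k=k'$, and the pair with the larger
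key otherwise. Under any bracketing, $\oplus$ turns a sequence of pairs into
its largest key and the aggregate of the values with that key. So it is
associative, and a key $-\infty$ paired with the unit of $G$ is its unit. Now
let $S$ be $x$ sorted by $g$ and then by $\prec$. The last tuple of any prefix
of $S$ has the largest key in that prefix, so the required list is
\[\zip\bigl(S,\ \map(\scan(\map(S,\lambda t.(g(t),v(t))),\oplus),\
\lambda(k,a).a)\bigr).\]
Thus $\win$ costs five operations, including one sort and one scan.

\section{Partitioning prefixes into blocks}

All intervals below are intervals of integers. A \emph{block} is an interval
\[[\,j2^k,\ (j+1)2^k-1\,]\qquad\text{with } j\geq1,\ k\geq0,\]
that is, a dyadic interval of positive integers. Like all dyadic intervals,
two blocks are either nested or disjoint.

For $y\geq1$ let $U(y)$ be the set of blocks which contain $y$, and let $V(y)$
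be the set of inclusion-maximal blocks among those contained in $[1,y]$. For
example,
\[U(5)=\{[5,5],[4,5],[4,7]\},\qquad
V(13)=\{[1,1],[2,3],[4,7],[8,11],[12,13]\}.\]

\begin{lemma}\label{lem}
$V(y)$ is a partition of $[1,y]$. Each of $U(y)$ and $V(y)$ has at most
$2+2\log y$ elements.
\end{lemma}
\begin{proof}
The maximal blocks are disjoint, and they cover $[1,y]$ because singletons are
blocks.

A block of length $2^k$ starts at $2^k$ or later, so only the lengths
$2^k\leq y$ occur in $U(y)$ and $V(y)$. There are at most $1+\log y$ of them.
Fix one. At most one block of this length contains $y$. Among the blocks of
this length inside $[1,y]$, only the first and the last can be maximal, since
any other one merges with one of its two neighbours into a longer block.
\end{proof}

The proof leaves at most two candidates per length, so both sets can be listed
from $y$ alone in $O(1+\log y)$ arithmetic operations.

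\section{Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm}. The instructions come in three groups, each
followed by its justification.

For $i=1,\ldots,m$ let $\prec_i$ order the points by their $i$-th coordinates.
Among ties queries come before data points, and any remaining ties are broken
by $\ID$. So for a data point $d$ and a query $q$,
\begin{equation}\label{eq:order}
d\prec_i q\iff d_i<q_i.
\end{equation}
For $i=1,\ldots,m-1$ we number the points along $\prec_i$, by adding up ones
under the constant key $0$.

\begin{mdframed}
\begin{tabbing}
$m+3$~~~~\=\kill
$i$\> $L_i=\win(L_{i-1},0,\prec_i,1,+)\as r_i$
\end{tabbing}
\end{mdframed}

Each point $p$ now carries its rank vector
$r(p)=(r_1(p),\ldots,r_{m-1}(p))\in[1,n]^{m-1}$. For a query $q$ put
$R(q)=\prod_{i<m}[1,r_i(q)]$. By~\eqref{eq:order},
\begin{equation}\label{eq:dom}
d<q\iff r(d)\in R(q)\ \text{ and }\ d\prec_m q.
\end{equation}

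A \emph{box} is a product $I_1\times\cdots\times I_{m-1}$ of blocks. We store
a box as the sequence of the endpoints of its blocks, and order boxes by
comparing these sequences lexicographically, written $<_{lex}$. (For $m=1$
there is one box, whose only element is the empty vector.) Let $\BB(p)$ be the
set of boxes such that, for all $i<m$,
\[I_i\in U(r_i(p))\ \text{ if $p$ is a data point,}\qquad
I_i\in V(r_i(p))\ \text{ if $p$ is a query.}\]
Each point makes one copy of itself for each of its boxes.

\begin{mdframed}
\begin{tabbing}
$m+3$~~~~\=\kill
$m$\> $E_0=\flatmap(L_{m-1},\ \lambda p.[(p,B):B\in\BB(p)])$
\end{tabbing}
\end{mdframed}

A data point $d$ is thus copied once to every box which contains $r(d)$, and
to no other. The boxes of a query $q$ partition $R(q)$, by Lemma~\ref{lem}. It
remains to aggregate within each box, and then over the boxes of each query.
Below, $\prec_m$, $w$ and $\ID$ refer to the point of a copy $(p,B)$, and
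$<_{lex}$ to its box.

\begin{mdframed}
\begin{tabbing}
$m+3$~~~~\=\kill
$m+1$\> $E_1=\win(E_0,B,\prec_m,w,{\F})\as a$\\
$m+2$\> $E_2=\win(E_1,\ID,<_{lex},a,{\F})\as s$\\
$m+3$\> $\mathit{Answers}=\flatmap(E_2,\mathit{keep})$
\end{tabbing}
\end{mdframed}

Here $\mathit{keep}$ returns $[(\ID(p),s)]$ for a copy $(p,B)$ such that $p$
is a query and $r(p)\in B$, and the empty list for any other copy.

Fix a query $q$. Since queries have weight $e$, line $m+1$ gives its copy
$(q,B)$ the value
\[a(q,B)=\F_{d\in D:\ r(d)\in B,\ d\prec_m q}w(d).\]
Exactly one box of $q$ contains $r(q)$, namely the product of the rightmost
blocks of the partitions $V(r_i(q))$. This box is the last of $\BB(q)$ in the
order $<_{lex}$. So line $m+3$ keeps exactly one copy of $q$, and line $m+2$
has given that copy the value
\[s=\F_{B\in\BB(q)}a(q,B)
=\F_{d\in D:\ r(d)\in R(q),\ d\prec_m q}w(d)
=\F_{d<q}w(d).\]
The second equality holds because $\BB(q)$ partitions $R(q)$ and $\F$ is
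associative and commutative. The third one is~\eqref{eq:dom}.

We have used $m+1$ windows and two flat maps, which makes $5m+7$ operations.
Only line $m$ lengthens the list, and by Lemma~\ref{lem} it makes at most
$(2+2\log n)^{m-1}$ copies of each point. Every tuple consists of $O(m)$ input
fields, integers from $[0,2n]$ and elements of $A$. This proves
Theorem~\ref{thm}.\qed

\section{Improvement to four sorts and four scans}

Although Theorem~\ref{thm} does not require it, the number of operations can
be made independent of $m$. For $m\geq2$ all ranks can be computed together,
as follows.

A flat map turns each point $p$ into the pairs $(p,1),\ldots,(p,m-1)$. A
window with key $i$, order $\prec_i$ and value $1$ attaches $r_i(p)$ to
$(p,i)$. A second window, with key $\ID$ and ordered by $i$, adds up the
vectors $r_i(p)u_i$, where $u_i$ is the $i$-th unit vector of
$\mathbb{Z}^{m-1}$. The pair $(p,m-1)$ then holds $r(p)$, and a flat map
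discards the other pairs.

These steps replace lines $1,\ldots,m-1$ and use lists of at most $(m-1)n$
tuples. The resulting algorithm has four sorts and four scans, and obeys the
size bounds of Theorem~\ref{thm}.

\section{Relation to earlier constructions and complexity}\label{sec:rel}

Splitting a range into products of dyadic intervals is the principle behind
range trees~\cite{bentley}, and it is also a standard tool in join
algorithms~\cite{tetris}. Our blocks are the nodes of a sequence of complete
binary trees with $1,2,4,\ldots$ leaves. Such doubling is a well-known way to
do without an upper bound on the size. It appears in Elias
codes~\cite{elias}, in unbounded searching~\cite{BY}, and in maintaining
prefix sums of a stream of unknown length~\cite{CSS}. We claim none of these
tools as new, only their use to simplify the reduction.

The table compares Section~\ref{sec:alg} with the algorithm in the arXiv
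version of~\cite{ST}, taken in its improved form with $m-1$ ranked
coordinates. Macros are expanded, and a segmented scan counts as one scan.

\begin{center}
\begin{tabular}{l|cc|cc}
 &\multicolumn{2}{c|}{\cite{ST}}&\multicolumn{2}{c}{Section~\ref{sec:alg}}\\
Task&sorts&scans&sorts&scans\\\hline
Ranking&$m-1$&$2(m-1)$&$m-1$&$m-1$\\
Broadcasting the largest ranks&$m-1$&$m-1$&--&--\\
Aggregating by node and by query&2&2&2&2\\
Spreading answers over the copies&1&2&--&--\\\hline
Total&$2m+1$&$3m+1$&$m+1$&$m+1$
\end{tabular}
\end{center}

The price is a constant factor in the size of the lists. A query may use two
blocks of each length, where~\cite{ST} uses at most one prefix of each length,
so our bound on the number of its copies is about $2^{m-1}$ times larger. The
asymptotic costs for constant $m$ are unchanged. In particular, if comparisons,
arithmetic and $\F$ take constant time, a sequential execution is dominated by
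the sorts and takes time $O(n\log^m n)$.

\section{Summary and future research}

In a constant dimension $m$, aggregation over dominated points is expressed by
$m+1$ running totals within groups, one expansion and one filter. The only
combinatorial fact needed is that $[1,y]$ splits into logarithmically many
blocks, while $y$ lies in logarithmically many. We have not run experiments,
and it would be useful to learn on which platforms the saving in sorts and
scans outweighs the additional copies.

\end{document}
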